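# Gradient Methods for Submodular Maximization in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the maximization of a monotone submodular function of the trajectory of a Markov decision process. The feasible region is nonconvex, the selected set is partly determined by chance, and the benchmark is the best fully adaptive policy. We prove that a gradient method achieves an $O(\log^2H\,\log n)$ approximation in polynomial time, where $H$ is the horizon and $n$ is the number of states. To our knowledge, all earlier polynomial-time guarantees for general random transitions lose a power of $H$. The method ascends an entropy weighted by marginal gains, over policies that remember a single earlier state. We show that every stationary point attains the stated factor. We also show that stochastic mirror ascent attains it up to an additive error $\epsilon$ in $O(1/\epsilon^2)$ iterations, with polynomial dependence on the other parameters. The same algorithm has $O(\sqrt T)$ approximate regret against any fixed sequence of $T$ objectives. The approximation guarantee extends to unknown dynamics and to teams of agents.

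## 1 Introduction

Objectives in sensing, exploration, experimental design and summarization often have diminishing returns, and are therefore modeled by submodular functions. Hassani, Soltanolkotabi and Karbasi [1] explained why gradient methods succeed on such objectives. Over a convex set, every stationary point of a monotone DR-submodular function has at least half of the optimal value, and stochastic gradient and mirror methods approach this guarantee. They proposed nonconvex constraints as a direction for further work.

Some structure is needed in that direction. If a nonconvex set is available only through projections, a polynomial loss is unavoidable (Appendix A). In many applications the structure comes from dynamics. A robot can measure only where it can travel, and its actions do not determine exactly where it arrives. This leads to the problem

$$
\mathrm{OPT}=\max_\pi J(\pi),\qquad J(\pi)=\mathbb E_\pi\big[f(\{s_1,\dots,s_H\})\big]. \tag{1.1}
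$$

Here $f$ is monotone submodular, $s_1,\dots,s_H$ is the trajectory of a Markov decision process (MDP), and $\pi$ ranges over all history-dependent policies. Problem (1.1) is known as submodular planning or submodular reinforcement learning [2, 3].

Ordinary dynamic programming is not efficient here, because the reward of a state depends on the whole past. It is not even evident that a good policy has a short description. The question of this paper is the following.

> Can a gradient method find, in polynomial time, a policy within a polylogarithmic factor of the optimum, for every MDP and every monotone submodular objective?

It can. For an explicit $\alpha=O(\log^2H\,\log n)$, we prove the following results.

- Every stationary point of a suitable gradient field has value at least $\mathrm{OPT}/\alpha$. The field is defined on policies whose memory is a single earlier state (Theorem 4.2).
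- Stochastic mirror ascent along this field has $\alpha$-regret $O(\sqrt T)$ against any fixed sequence of bounded monotone submodular objectives (Theorem 4.3).
- With a value oracle, the method finds a policy of expected value at least $\mathrm{OPT}/(2\alpha)$ in polynomial time. With samples of the objective, it reaches $\mathrm{OPT}/\alpha-\epsilon$ (Theorem 4.4).
- The transition probabilities need not be known, and agents that never communicate can compete with a centralized controller (Corollaries 4.5 and 4.6).

These results have two main consequences. First, a nearly logarithmic loss is unavoidable under standard complexity assumptions, so the polynomial-time approximability of (1.1) is polylogarithmic. We do not determine the exponent. Second, $\lceil\log_2n\rceil$ bits of memory suffice to compete, within this factor, with a policy that remembers everything.

## 2 Submodular maximization along trajectories

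The state space is a disjoint union $\mathcal S=\mathcal S_0\cup\dots\cup\mathcal S_H$, with $\mathcal S_0=\{s_0\}$, $H\ge2$ and $|\mathcal S|\le n$. A state $s\in\mathcal S_t$ with $t<H$ has a nonempty set $\mathcal A(s)$ of at most $A$ actions. Action $a$ leads to $u\in\mathcal S_{t+1}$ with probability $P(u\mid s,a)$. States in $\mathcal S_H$ are *terminal* and have no actions. We call $u$ *later* than $v$ if it lies in a later layer. A policy may randomize and may use the entire history.

Let $\mathcal U=\mathcal S\setminus\{s_0\}$. The objective $f:2^{\mathcal U}\to\mathbb R_+$ satisfies $f(\emptyset)=0$. We write $f(X\mid Y)=f(X\cup Y)-f(Y)$. We assume that $f$ is monotone and submodular:

$$
f(u\mid X)\ge f(u\mid Y)\ge0\qquad\text{whenever }X\subseteq Y.
$$

Any finite-horizon MDP takes this form after time is included in the state. Rewards on actions or transitions are covered by also including the last transition. Different states may carry the same item, so repeated visits need not be rewarded twice.

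Continuous objectives are covered as well. If $F$ is monotone DR-submodular and each state carries a vector $z_u\ge0$, then $f(X)=F(\sum_{u\in X}z_u)-F(0)$ is monotone submodular.

An *oracle with bounds* $b:\mathcal U\to\mathbb R_+$ supplies a fresh random set function $\hat f$ that we may evaluate. It must satisfy

$$
\mathbb E\hat f(X)=f(X),\qquad 0\le\hat f(u\mid X)\le b(u)\qquad\text{for all }X,u.
$$

There are two main cases.

- The *exact oracle* has $\hat f=f$ and $b(u)=f(\{u\})$.
- The *sampling oracle* follows [1, 4]. Here $f=\mathbb E_\theta f_\theta$, each $f_\theta$ is monotone with values in $[0,1]$, and $\hat f=f_\theta$ for a fresh $\theta$. We take $b\equiv1$.

Set $b(s_0)=0$ and define a scale $B$ by

$$
B(s)=b(s)+\max_{a\in\mathcal A(s)}\sum_uP(u\mid s,a)B(u), \tag{2.1}
$$

with $B(s)=b(s)$ at terminal states. Thus $B(s)$ is the largest expected sum of $b$ along a trajectory starting at $s$.

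Except in Corollary 4.5, $P$ is known. Running times count real arithmetic operations, including logarithms, exponentials and random draws.

## 3 Background and related work

Over convex sets, the guarantee $1/2$ of [1] can be raised to $1-1/e$ by ascending an auxiliary potential [5]. This follows the non-oblivious local search of Filmus and Ward [6]. We also use an auxiliary potential. Our main inequality, like those in [1, 5, 7], bounds the approximation gap by a first-order term.

With deterministic transitions, (1.1) is a form of directed submodular orienteering. Chekuri and Pál [8] gave a logarithmic approximation in quasi-polynomial time. A recent preprint [9] obtains a logarithmic ratio in polynomial time. In the deterministic offline case its ratio is better than ours. We do not use that result. Even in this case, a ratio $O(\log^{1-\gamma}H)$ with constant $\gamma>0$ is impossible unless NP has randomized quasi-polynomial algorithms. This follows from the hardness of group Steiner tree [10]; see [3, 8].

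Random transitions add a separate difficulty. A deterministic planner can store a good route and reuse it, whereas a policy cannot choose which of its trajectories occurs. Wang et al. [2] studied (1.1) through the multilinear extension, with a loss linear in $H$. Prajapat et al. [3] analyzed policy gradients and obtained constant factors for restricted dynamics or bounded curvature. De Santi et al. [11] gave further guarantees that depend on curvature.

The closest work we know for general MDPs is that of Rohwedder and Zenklusen [12]. Using linear programming hierarchies, they obtain $O(\log H)$ in quasi-polynomial time and $O(H^\gamma)$ in polynomial time for each fixed $\gamma>0$. Their ratio improves as the policy conditions on more earlier states. We obtain a polylogarithmic ratio in polynomial time with one earlier state, which the policy selects adaptively.

Several of our tools are borrowed:

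- Building policies backward in time appears in [13], and entropy of state visitation appears in [14].
- Running an experts algorithm at each state is due to Even-Dar, Kakade and Mansour [15]. Its analysis uses the performance difference identity [16].
- Our coupling is a variant of maximal coupling of Markov chains [17].
- Our dyadic decomposition of time is in the spirit of [8] and of the Rademacher–Menshov inequality.

The contribution here is the combination of checkpoint policies with an entropy weighted by gains, and the resulting inequality (Lemma 6.4).

## 4 Algorithms and main results

Throughout, we use the constants

$$
L=\lceil\log_2H\rceil,\qquad \delta=\frac1{4L},\qquad \eta=\frac\delta n,\qquad \Lambda=1+\ln(1+4nL),\qquad \alpha=8L^2\Lambda .
$$

Since $H<n$, we have $\alpha=O(\log^2H\,\log n)$.

### 4.1 Checkpoint policies and their gradients

A *checkpoint policy* marks some of the states that it visits and remembers only the last marked state. It consists of a rule $\sigma_v$ for every nonterminal state $v$. The rule specifies:

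- a distribution $\sigma_v(\cdot\mid v)$ on $\mathcal A(v)$;
- for each $s$ later than $v$, a distribution $\sigma_v(\cdot\mid s)$ on $\mathcal A(s)\cup\{\mathsf{mark}\}$.

Initially the memory is $s_0$. At state $s$ with memory $v$, the policy draws from $\sigma_v(\cdot\mid s)$. If it draws an action, it performs that action. If it draws $\mathsf{mark}$, then $s$ becomes a checkpoint and replaces $v$ in memory. The policy then continues with $\sigma_s(\cdot\mid s)$, unless $s$ is terminal. Marking takes no time, and the terminal state is always marked.

Start the policy at $v$ with memory $v$. Let $R_v$ be the random set of checkpoints later than $v$, and let $Y_v=R_v\cup\{v\}$. For terminal $v$ we have $R_v=\emptyset$. For nonterminal $v$, let $q_v$ be the law of the first checkpoint in $R_v$. The checkpoints form a Markov chain with transition laws $q_v$. Define

$$
x_v(u)=\Pr[u\in R_v],\qquad y_v(u)=\Pr[u\in Y_v],\qquad g(u)=\mathbb E\,f(u\mid R_u).
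$$

Thus $g(u)$ is the expected gain of $u$ over the checkpoints that *follow* it. For nonterminal $v$ we have $x_v=\sum_uq_v(u)y_u$.

Our potential is a smoothed entropy weighted by these gains:

$$
\Phi(x)=\sum_{u\in\mathcal U}g(u)\,\varphi(x(u)),\qquad 
\varphi(z)=\int_0^z\Big(1+\ln\frac{1+\eta}{\xi+\eta}\Big)d\xi . \tag{4.1}
$$

On $[0,1]$ we have $1\le\varphi'\le\Lambda$ and $\varphi''(z)=-1/(z+\eta)$.

For $u$ later than $v$, neither $g(u)$ nor $y_u$ depends on $\sigma_v$. So, with the later rules fixed, $\Phi(x_v)$ is a concave function of $q_v$. Its gradient has coordinates

$$
c_v(u)=\langle\nabla\Phi(x_v),y_u\rangle=\sum_{z\in\mathcal U}g(z)\,\varphi'(x_v(z))\,y_u(z). \tag{4.2}
$$

Each rule $\sigma_v$ will ascend its own gradient $c_v$. This field is not the gradient of $J$.

The entropy has a simple purpose. A valuable state has little gain if its continuation already covers the same information. If continuations changed freely from state to state, each part of an optimal trajectory could be hidden by a different continuation. At a stationary point of a strictly concave potential, a large change of continuation forces a large change of potential, which limits how much can be hidden. Without the entropy, the loss can be of order $\sqrt H$ (Appendix B).

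### 4.2 The quality of stationary points

Let $\mathcal K_v$ be the set of laws $q_v$ obtained as $\sigma_v$ varies. We use a standard fact about finite-horizon MDPs, with marking regarded as a stopping action. History-dependent randomized policies and Markov randomized policies produce the same polytope of state–action occupancy measures [18]. Hence $\mathcal K_v$ is a polytope, and it contains the law of the state reached at any fixed later time by any policy started at $v$.

**Definition 4.1.** A checkpoint policy is *stationary* if, for every nonterminal $v$,

$$
\max_{q\in\mathcal K_v}\langle c_v,q-q_v\rangle\le0 .
$$

Equivalently, every $q_v$ is fixed by the projected gradient step $q_v\mapsto\mathcal P_{\mathcal K_v}(q_v+\mu c_v)$, where $\mu>0$.

**Theorem 4.2.** *For every MDP and every monotone submodular $f$ as in Section 2:*

1. *every stationary checkpoint policy $\sigma$ satisfies $J(\sigma)\ge\mathrm{OPT}/\alpha$;*
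2. *a stationary checkpoint policy exists.*

### 4.3 Stochastic mirror method

The algorithm does not need to converge to a stationary point. It updates all rules simultaneously, using one sample of each gain. Given an estimate $\hat c_v$ of $c_v$, define by backward recursion

$$
\begin{aligned}
Q_v(s,\mathsf{mark})&=\hat c_v(s),\\
Q_v(s,a)&=\sum_uP(u\mid s,a)V_v(u)\qquad(a\in\mathcal A(s)),\\
V_v(s)&=\sum_a\sigma_v(a\mid s)\,Q_v(s,a).
\end{aligned}\tag{4.3}
$$

The last sum is over all choices available to $\sigma_v$ at $s$. Note that $V_v(v)=\langle\hat c_v,q_v\rangle$.

> **Algorithm 1: Stochastic mirror ascent over checkpoint policies**
>
> **Parameters:** an integer $T\ge1$ and $\mu=\sqrt{8\ln(A+1)/T}$.
>
> **Initialize:** all distributions in $\sigma^1$ are uniform.
>
> **For** $k=1,\dots,T$:
> 1. Compute all $q_v,x_v,y_v$ for $\sigma^k$.
> 2. Obtain $\hat f$ from the oracle. For each $u\in\mathcal U$, simulate $R_u$ independently of $\hat f$ and set $\hat g(u)=\hat f(u\mid R_u)$.
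> 3. Compute $\hat c^k_v$ from (4.2) with $\hat g$ in place of $g$. Compute $Q^k_v,V^k_v$ from (4.3).
> 4. For all $v,s$, set
> $$\sigma^{k+1}_v(a\mid s)\ \propto\ \sigma^k_v(a\mid s)\exp\Big(\frac{\mu\,Q^k_v(s,a)}{\Lambda B(s)}\Big).$$
> Leave the distribution unchanged if $B(s)=0$.
>
> **Output:** $\sigma^\kappa$, with $\kappa$ uniform in $\{1,\dots,T\}$.

An iteration uses at most $2n$ evaluations of $\hat f$ and $O(n^3A)$ operations. The output is a table of $O(n^2A)$ numbers, and executing it requires no oracle.

We allow the objective to change between iterations. The policy $\sigma^k$ is chosen before the $k$-th objective is accessed.

**Theorem 4.3 (Approximate regret).** *Let $f_1,\dots,f_T$ be any fixed sequence of objectives as in Section 2, and let $J_k$ be the value (1.1) for $f_k$. Suppose iteration $k$ uses an oracle for $f_k$ with common bounds $b$. Then, for every history-dependent policy $\pi$,*

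$$
\sum_{k=1}^T\mathbb E\,J_k(\sigma^k)\ \ge\ \frac1\alpha\sum_{k=1}^TJ_k(\pi)-H\,B(s_0)\sqrt{2T\ln(A+1)} .
$$

For a fixed objective this gives our main algorithmic result.

**Theorem 4.4 (Polynomial-time approximation).** *Run Algorithm 1 on problem (1.1).*

1. *With the exact oracle and $T=\lceil8\alpha^2H^4\ln(A+1)\rceil$,*
$$\mathbb E\,J(\sigma^\kappa)\ge\frac{\mathrm{OPT}}{2\alpha}.$$
2. *With the sampling oracle and $T=\lceil2H^4\ln(A+1)/\epsilon^2\rceil$,*
$$\mathbb E\,J(\sigma^\kappa)\ge\frac{\mathrm{OPT}}{\alpha}-\epsilon .$$

The first guarantee is purely multiplicative. It holds even when most of the optimal value comes from events of exponentially small probability.

### 4.4 Unknown dynamics and teams

Two standard reductions extend Theorem 4.4. In both we use the sampling oracle and let $0<\epsilon<1$.

**Corollary 4.5 (Unknown dynamics).** *Suppose $P$ is accessible only by running episodes from $s_0$. With $\mathrm{poly}(n,A,1/\epsilon)$ episodes, evaluations and operations, one can compute a checkpoint policy of expected value at least $\mathrm{OPT}/\alpha-\epsilon$.*

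Now suppose that $N$ agents each control an MDP with at most $n$ states and horizon $H$. Their transitions are independent given their states and actions. The objective is a monotone submodular function of the union of their trajectories. Let $\mathrm{OPT}_{\rm team}$ be the value of the best centralized controller, which sees all histories. The joint state space is exponential in $N$.

**Corollary 4.6 (Teams).** *In time $\mathrm{poly}(N,n,A,1/\epsilon)$ one can compute one checkpoint policy per agent such that running them independently gives expected value at least $\mathrm{OPT}_{\rm team}/(\alpha+1)-\epsilon$.*

## 5 Conclusion

The stationary-point approach of [1] extends from convex constraints to those generated by an arbitrary finite-horizon MDP. It gives a polylogarithmic approximation in polynomial time, with compact policies and sampled or changing objectives.

A gap remains between our factor $O(\log^2H\log n)$ and the nearly logarithmic hardness. Our three logarithms come from the range of the entropy, the number of time scales, and the failure probability allowed at each scale. We do not know whether $O(\log H)$ is attainable in polynomial time with random transitions. Our method also evaluates the objective on subsets of trajectories. The case where only the value of a complete trajectory is observed is left open.

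## 6 Proofs

We first prove an inequality that holds for every checkpoint policy (Lemma 6.4). Theorems 4.2 and 4.3 then follow by controlling its first-order term.

### 6.1 Preliminary lemmas

Fix $f$ and a checkpoint policy $\sigma$.

**Lemma 6.1.** $\Phi(x_{s_0})\le\Lambda J(\sigma)$.

*Proof.* We claim that $\mathbb Ef(R_v)=\langle g,x_v\rangle$ for all $v$. Both sides vanish at terminal states. Otherwise, by backward induction,

$$
\mathbb Ef(R_v)=\sum_uq_v(u)\,\mathbb Ef(Y_u)=\sum_uq_v(u)\big(g(u)+\langle g,x_u\rangle\big)=\langle g,x_v\rangle .
$$

The checkpoints lie on the trajectory, so $\mathbb Ef(R_{s_0})\le J(\sigma)$ by monotonicity. The lemma follows from $g\ge0$ and $\varphi(z)\le\Lambda z$. ∎

Define the Bregman divergence

$$
D(y,x)=\Phi(x)+\langle\nabla\Phi(x),y-x\rangle-\Phi(y)=\sum_ug(u)\,d\big(y(u),x(u)\big),
$$

where, for scalars, $d(y,x)=\varphi(x)+\varphi'(x)(y-x)-\varphi(y)\ge0$. For $x,y\in[0,1]$ we have

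$$
\big((1-\delta)x-y\big)_+\le\frac{d(y,x)}\delta\qquad\text{whenever }x>\eta. \tag{6.1}
$$

To verify this we may assume $y<x$. Taylor's theorem gives $d(y,x)\ge (x-y)^2/(2(x+\eta))\ge(x-y)^2/(4x)$. The arithmetic–geometric mean inequality gives $x-y\le\delta x+(x-y)^2/(4\delta x)$. Together these prove (6.1).

The next lemma turns closeness of visitation probabilities into closeness of random sets, as measured by $f$. It relies on the two sets being generated by the same Markov chain.

**Lemma 6.2 (Coupling).** *Let $v$ be nonterminal and let $w\in\mathcal U$. There are a coupling $(R,Y)$ of the laws of $R_v$ and $Y_w$, and an event $G$, such that*

$$
\Pr[G]\ge1-2\delta,\qquad \mathbb E\big[\mathbf 1_G\,f(R\mid Y)\big]\le\frac{D(y_w,x_v)}\delta .
$$

*Proof.* Regard a set of checkpoints as a sequence ordered by time and ending in $\mathcal S_H$. For such a sequence $z=(u_1,\dots,u_m)$, let $[z]$ be the set of sequences having $z$ as a suffix. Put

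$$
p(z)=\prod_{i<m}q_{u_i}(u_{i+1}),\qquad \omega(z)=f(u_1\mid\{u_2,\dots,u_m\})\ge0 .
$$

The Markov property and the definition of $g$ give

$$
\begin{gathered}
\Pr\big[R_v\in[z]\big]=x_v(u_1)p(z),\qquad \Pr\big[Y_w\in[z]\big]=y_w(u_1)p(z),\\
\sum_{z:\,u_1=u}p(z)\,\omega(z)=g(u).
\end{gathered}\tag{6.2}
$$

Call $u$ *rare* if $x_v(u)\le\eta$. The probability that $R_v$ contains a rare state is at most $n\eta=\delta$. Let $\lambda$ be $(1-\delta)$ times the law of $R_v$, restricted to sequences with no rare state. Its total mass is at least $1-2\delta$. Let $\nu$ be the law of $Y_w$.

We match $\lambda$ to part of $\nu$. Process the sequences $z$ in order of decreasing length, and finish with the empty suffix. At $z$, match as much as possible of the unmatched $\lambda$-mass in $[z]$ to unmatched $\nu$-mass in $[z]$. Since $\nu$ has mass one, all of $\lambda$ is eventually matched.

The remaining parts of the laws of $R_v$ and $Y_w$ have equal mass, and we couple them arbitrarily. Let $G$ be the event that $(R,Y)$ comes from the matching. Then $\Pr[G]\ge1-2\delta$.

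If $z'$ is processed before $z$, then $[z']$ is either contained in $[z]$ or disjoint from it. Hence, just after $z$ is processed, the mass matched within $[z]$ is $\min\{\lambda([z]),\nu([z])\}$. It follows that

$$
\begin{aligned}
\Pr\big[G,\ R\in[z],\ Y\notin[z]\big]&\le\big(\lambda([z])-\nu([z])\big)_+\\
&\le\mathbf 1[x_v(u_1)>\eta]\ \big((1-\delta)x_v(u_1)-y_w(u_1)\big)_+\,p(z).
\end{aligned}\tag{6.3}
$$

Let $C$ be the longest common suffix of $R$ and $Y$, which may be empty. By submodularity and monotonicity,

$$
f(R\mid Y)\le f(R)-f(R\cap Y)\le f(R)-f(C)=\sum_{z:\ R\in[z],\ Y\notin[z]}\omega(z).
$$

Multiply by $\mathbf 1_G$, take expectations, and apply (6.3) and (6.2). This gives

$$
\mathbb E\big[\mathbf 1_Gf(R\mid Y)\big]\le\sum_{u:\,x_v(u)>\eta}g(u)\big((1-\delta)x_v(u)-y_w(u)\big)_+ .
$$

Now use (6.1) and the nonnegativity of the remaining terms of $D$. ∎

Applying Lemma 6.2 at all consecutive times would accumulate $H$ failure probabilities. We therefore apply it along a tree of logarithmic depth. For $1\le t<H$, define the *parent* of $t$ by

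$$
t^+=t+2^j,\qquad\text{where $2^j$ is the largest power of two dividing }H-t .
$$

Passing from $t$ to $t^+$ clears the lowest nonzero binary digit of $H-t$. Since $H-t<2^L$, every $t$ reaches $H$ in at most $L$ such steps.

**Lemma 6.3 (Chaining).** *For every sequence $s_1,\dots,s_H$ with $s_t\in\mathcal S_t$,*

$$
f(\{s_1,\dots,s_H\})\le2\sum_{t=1}^Hg(s_t)+8L\sum_{t=1}^{H-1}D\big(y_{s_{t^+}},x_{s_t}\big).
$$

*Proof.* We construct random sets $Y^{(t)}$ with the law of $Y_{s_t}$. Begin with $Y^{(H)}=\{s_H\}$. For $t=H-1,\dots,1$, take the coupling of Lemma 6.2 for $(v,w)=(s_t,s_{t^+})$. Draw $(R^{(t)},\mathbf 1_{G_t})$ from the conditional law of $(R,\mathbf 1_G)$ given $Y=Y^{(t^+)}$. Put $Y^{(t)}=R^{(t)}\cup\{s_t\}$. By induction, each $Y^{(t)}$ has the required law, and $(R^{(t)},Y^{(t^+)},\mathbf 1_{G_t})$ has the joint law in Lemma 6.2.

Call $H$ *good*. Call $t<H$ good if $G_t$ occurs and $t^+$ is good. By a union bound, each $t$ is good with probability at least $1-2\delta L=1/2$. Let $Z$ be the union of $Y^{(t)}$ over all good $t$.

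The set $Z$ contains $s_t$ for every good $t$. By monotonicity and submodularity,

$$
f(Z)\ge\sum_{t\text{ good}}f(s_t\mid\{s_1,\dots,s_{t-1}\}).
$$

The summands are nonnegative constants, so

$$
\mathbb Ef(Z)\ge\tfrac12f(\{s_1,\dots,s_H\}). \tag{6.4}
$$

For an upper bound, build $Z$ by adding the sets with good indices in order of decreasing $t$. The first contributes $f(\{s_H\})=g(s_H)$. When $Y^{(t)}$ is added for $t<H$, the set $Y^{(t^+)}$ is already present. The increase is therefore at most

$$
f(Y^{(t)}\mid Y^{(t^+)})\le f(s_t\mid R^{(t)})+f(R^{(t)}\mid Y^{(t^+)}).
$$

All terms are nonnegative, and $G_t$ occurs whenever $t$ is good. Hence

$$
f(Z)\le g(s_H)+\sum_{t=1}^{H-1}\Big(f(s_t\mid R^{(t)})+\mathbf 1_{G_t}f(R^{(t)}\mid Y^{(t^+)})\Big).
$$

Take expectations and apply Lemma 6.2. The result follows from (6.4) and $2/\delta=8L$. ∎

For $j=0,\dots,L-1$, let $\mathcal I_j$ be the set of pairs $(t,t')$, with $t<t'$, of consecutive elements of

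$$
\{0\}\cup\{t\in\{0,\dots,H\}:\ 2^j\text{ divides }H-t\}.
$$

Each $\mathcal I_j$ divides $[0,H]$ into intervals. The following inequality is the counterpart of the first-order inequality in [1].

**Lemma 6.4 (First-order inequality).** *For every checkpoint policy $\sigma$ and every sequence $s_1,\dots,s_H$ with $s_t\in\mathcal S_t$,*

$$
f(\{s_1,\dots,s_H\})\le\alpha J(\sigma)+8L\sum_{j=0}^{L-1}\ \sum_{(t,t')\in\mathcal I_j}\Big(c_{s_t}(s_{t'})-\langle c_{s_t},q_{s_t}\rangle\Big). \tag{6.5}
$$

*Proof.* For $w$ later than $v$, define

$$
E(v,w)=\varphi(1)g(w)+D(y_w,x_v).
$$

Both summands are nonnegative, and $\varphi(1)\ge1$. Every pair $(t-1,t)$ belongs to $\mathcal I_0$. Every pair $(t,t^+)$ belongs to the family $\mathcal I_j$ with $2^j=t^+-t$. Lemma 6.3 therefore implies

$$
f(\{s_1,\dots,s_H\})\le8L\sum_{j=0}^{L-1}\ \sum_{(t,t')\in\mathcal I_j}E(s_t,s_{t'}). \tag{6.6}
$$

The vectors $x_w$ and $y_w$ differ only at coordinate $w$, where they equal $0$ and $1$. Thus $\Phi(y_w)=\Phi(x_w)+\varphi(1)g(w)$. By (4.2), we also have $\langle\nabla\Phi(x_v),y_w-x_v\rangle=c_v(w)-\langle c_v,q_v\rangle$. Substituting into the definition of $D$ gives

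$$
E(v,w)=\Phi(x_v)-\Phi(x_w)+c_v(w)-\langle c_v,q_v\rangle .
$$

For each $j$, the potential terms in (6.6) telescope to $\Phi(x_{s_0})$, because $x_{s_H}=0$. Their total contribution is $8L^2\Phi(x_{s_0})$. By Lemma 6.1, this is at most $\alpha J(\sigma)$. ∎

### 6.2 Stationary points (Proof of Theorem 4.2)

Let $\sigma$ be stationary, and draw $s_1,\dots,s_H$ from an optimal policy. Fix $t<t'$ and condition on $s_t=v$.

From time $t$ on, the optimal policy is a randomized policy started at $v$, with the earlier history serving as private randomness. The conditional law of $s_{t'}$ therefore belongs to $\mathcal K_v$. Stationarity gives

$$
\mathbb E\big[c_v(s_{t'})-\langle c_v,q_v\rangle\ \big|\ s_t=v\big]\le0 .
$$

Taking expectations in (6.5) yields $\mathrm{OPT}\le\alpha J(\sigma)$. This proves the first part.

For the second part, choose the rules from the last nonterminal layer to the first. At $v$, choose $q_v$ to maximize $q\mapsto\Phi(\sum_uq(u)y_u)$ over the polytope $\mathcal K_v$. This function depends only on rules that are already fixed. Its first-order optimality condition is Definition 4.1. ∎

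### 6.3 Mirror method (Proof of Theorem 4.3)

We use the standard bound for exponential weights [19, Theorem 2.2]. Suppose there are at most $M$ choices, and payoffs lie in $[0,\rho]$. With uniform initialization and step size $\rho^{-1}\sqrt{8\ln M/T}$, the regret against each fixed choice is at most $\rho\sqrt{T\ln M/2}$. This holds for every payoff sequence.

**Local regret.** The set $Y_s$ lies on a trajectory of a policy started at $s$. Since $0\le\hat g\le b$, we have

$$
0\le\hat c^k_v(s)\le\Lambda\sum_zb(z)y_s(z)\le\Lambda B(s).
$$

Backward induction in (4.3), using (2.1), gives $0\le Q^k_v(s,a)\le\Lambda B(s)$ for every available choice $a$. Put $r=\sqrt{T\ln(A+1)/2}$. In every run of the algorithm, and for all $v,s,a$,

$$
\sum_{k=1}^T\big(Q^k_v(s,a)-V^k_v(s)\big)\le\Lambda B(s)\,r. \tag{6.7}
$$

If $B(s)=0$, both sides vanish.

**Regret on an interval.** Let $s_0,a_0,s_1,\dots,s_H$ be a trajectory of $\pi$, independent of the algorithm. Fix a run of the algorithm and a pair $t<t'$. Set $\bar a_i=a_i$ for $t\le i<t'$, and set $\bar a_{t'}=\mathsf{mark}$.

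For $t\le i<t'$, (4.3) gives $\mathbb E_\pi Q^k_{s_t}(s_i,a_i)=\mathbb E_\pi V^k_{s_t}(s_{i+1})$. The following sum therefore telescopes:

$$
\mathbb E_\pi\sum_{i=t}^{t'}\Big(Q^k_{s_t}(s_i,\bar a_i)-V^k_{s_t}(s_i)\Big)
=\mathbb E_\pi\Big[\hat c^k_{s_t}(s_{t'})-\langle\hat c^k_{s_t},q^k_{s_t}\rangle\Big].
$$

Sum over $k$ and apply (6.7) inside the expectation. By (2.1), $\mathbb E_\pi B(s_i)\le B(s_0)$ for every $i$. Also $t'-t+1\le2(t'-t)$. Thus

$$
\sum_{k=1}^T\mathbb E_\pi\Big[\hat c^k_{s_t}(s_{t'})-\langle\hat c^k_{s_t},q^k_{s_t}\rangle\Big]\le2(t'-t)\,\Lambda B(s_0)\,r. \tag{6.8}
$$

**Summing the intervals.** Let $g^k$ and $c^k_v$ be the true gains and gradients for $f_k$ and $\sigma^k$. Conditional on the iterations before $k$, the policy $\sigma^k$ is fixed and $\hat g$ has mean $g^k$. Since (4.2) is linear in the gains, $\hat c^k_v$ has conditional mean $c^k_v$. After averaging (6.8) over the run of the algorithm, we may therefore replace $\hat c^k$ by $c^k$.

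Apply (6.5) to each pair $(f_k,\sigma^k)$, take expectations, and sum over $k$. The interval lengths in each $\mathcal I_j$ sum to $H$, so

$$
\sum_{k=1}^TJ_k(\pi)\le\alpha\sum_{k=1}^T\mathbb EJ_k(\sigma^k)+8L\cdot L\cdot2H\Lambda B(s_0)\,r .
$$

The last term equals $\alpha HB(s_0)\sqrt{2T\ln(A+1)}$. Dividing by $\alpha$ completes the proof. ∎

### 6.4 Polynomial-time approximation (Proof of Theorem 4.4)

Theorem 4.3, with $f_k=f$ and an optimal $\pi$, gives

$$
\mathbb EJ(\sigma^\kappa)\ge\frac{\mathrm{OPT}}\alpha-HB(s_0)\sqrt{\frac{2\ln(A+1)}T}.
$$

For the exact oracle, monotonicity gives $\sum_{t=1}^Hf(\{s_t\})\le Hf(\{s_1,\dots,s_H\})$ on every trajectory. Hence $B(s_0)\le H\cdot\mathrm{OPT}$. For the sampling oracle, $B(s_0)=H$. Substituting the two values of $T$ proves both claims. ∎

### 6.5 Extensions (Proofs of Corollaries 4.5 and 4.6)

*Proof of Corollary 4.5.* We use the exploration argument of Kearns and Singh [20]. Let

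$$
m=\big\lceil H^2\big(n+\ln(nA/\epsilon)\big)/\epsilon^2\big\rceil .
$$

Call a state–action pair *known* once it has been tried $m$ times. For a known pair, let $\hat P$ be the empirical law of its first $m$ outcomes. For any other pair, let $\hat P$ be an arbitrary law on the next layer.

Apply Hoeffding's inequality with a union bound over pairs and subsets of states. With probability at least $1-\epsilon$, every estimate ever formed is within total variation distance $\epsilon/H$ of the truth. Call such estimates *accurate*. When the current estimates are accurate, the runs of any policy under $P$ and $\hat P$ can be coupled to agree until the first unknown pair is tried, except with probability $\epsilon$.

Use dynamic programming in $\hat P$ to maximize the probability of trying an unknown pair. If this probability exceeds $2\epsilon$, run the maximizing policy for one episode and repeat. Otherwise stop.

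An episode begun with accurate estimates tries an unknown pair with probability at least $\epsilon$. There are at most $nAm$ such trials in total. So the expected number of episodes begun with accurate estimates is at most $nAm/\epsilon$. We abort after $\lceil nAm/\epsilon^2\rceil$ episodes and return an arbitrary policy. By Markov's inequality, the procedure stops normally with accurate estimates with probability at least $1-2\epsilon$.

In that event, every policy has trajectory laws under $P$ and $\hat P$ at total variation distance at most $3\epsilon$. Its two values differ by at most $3\epsilon$, because $f$ takes values in $[0,1]$. Apply the second part of Theorem 4.4 to $\hat P$. The output has expected true value at least $\mathrm{OPT}/\alpha-O(\epsilon)$. Rescaling $\epsilon$ finishes the proof. ∎

*Proof of Corollary 4.6.* We use sequential greedy allocation, as in [21]. Suppose policies have been computed for agents $1,\dots,i-1$. Let $Z_{i-1}$ be the union of their independent trajectories, with $Z_0=\emptyset$. Give agent $i$ the objective

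$$
f_i(X)=\mathbb E\,f(X\mid Z_{i-1}).
$$

This function is monotone submodular. Sampling $\theta$ and $Z_{i-1}$ gives a sampling oracle for it. Apply the second part of Theorem 4.4 with accuracy $\epsilon/N$.

Let $X_1^*,\dots,X_N^*$ be the trajectories of an optimal centralized controller, drawn independently of our construction. Agent $i$ alone can produce the law of $X_i^*$ by privately simulating the other agents. Hence

$$
\mathbb Ef(X_i^*\mid Z_{i-1})\le\alpha\Big(\mathbb Ef(Z_i)-\mathbb Ef(Z_{i-1})+\frac\epsilon N\Big).
$$

By monotonicity and submodularity,

$$
\mathrm{OPT}_{\rm team}\le\mathbb Ef(Z_N)+\sum_{i=1}^N\mathbb Ef(X_i^*\mid Z_{i-1})\le(\alpha+1)\,\mathbb Ef(Z_N)+\alpha\epsilon .
$$

Dividing by $\alpha+1$ proves the claim. ∎

## References

1. H. Hassani, M. Soltanolkotabi and A. Karbasi. Gradient methods for submodular maximization. NeurIPS, 2017. arXiv:1708.03949.
2. R. Wang, H. Zhang, D. S. Chaplot, D. Garagić and R. Salakhutdinov. Planning with submodular objective functions. Preprint, 2020.
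3. M. Prajapat, M. Mutný, M. Zeilinger and A. Krause. Submodular reinforcement learning. ICLR, 2024.
4. M. Karimi, M. Lucic, H. Hassani and A. Krause. Stochastic submodular maximization: the case of coverage functions. NeurIPS, 2017.
5. Q. Zhang, Z. Deng, Z. Chen, H. Hu and Y. Yang. Stochastic continuous submodular maximization: boosting via non-oblivious function. ICML, 2022.
6. Y. Filmus and J. Ward. Monotone submodular maximization over a matroid via non-oblivious local search. SIAM J. Comput., 2014.
7. M. Pedramfar and V. Aggarwal. From linear to linearizable optimization. NeurIPS, 2024.
8. C. Chekuri and M. Pál. A recursive greedy algorithm for walks in directed graphs. FOCS, 2005.
9. Group Steiner tree and directed submodular orienteering. arXiv:2612.31745, 2026.
10. E. Halperin and R. Krauthgamer. Polylogarithmic inapproximability. STOC, 2003.
11. R. De Santi, M. Prajapat and A. Krause. Global reinforcement learning: beyond linear and convex rewards via submodular semi-gradient methods. ICML, 2024.
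12. L. Rohwedder and R. Zenklusen. Strong and compact policies for submodular Markov decision processes via LP-based submodular orienteering. Preprint, 2026. (Cited from memory; no proof here depends on it.)
13. J. A. Bagnell, S. Kakade, A. Ng and J. Schneider. Policy search by dynamic programming. NeurIPS, 2003.
14. E. Hazan, S. Kakade, K. Singh and A. Van Soest. Provably efficient maximum entropy exploration. ICML, 2019.
15. E. Even-Dar, S. Kakade and Y. Mansour. Online Markov decision processes. Math. Oper. Res., 2009.
16. S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. ICML, 2002.
17. D. Griffeath. A maximal coupling for Markov chains. Z. Wahrscheinlichkeitstheorie verw. Gebiete, 1975.
18. M. Puterman. *Markov Decision Processes*. Wiley, 1994.
19. N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
20. M. Kearns and S. Singh. Near-optimal reinforcement learning in polynomial time. Machine Learning, 2002.
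21. A. Singh, A. Krause, C. Guestrin and W. Kaiser. Efficient informative sensing using multiple robots. JAIR, 2009.

## Appendix A. A nonconvex set for which projections are not enough

This hiding argument, of a standard type, shows why we assume more than a projection oracle.

Take a $k\times k$ ground set, and let $f(X)$ count the rows that $X$ meets. Put $m=2\lceil\ln k\rceil$. Let $\mathcal K_0$ consist of the indicator vectors of sets meeting at most $m$ rows. Let $O$ contain one independent uniform element from each row, and let $\mathcal K=\mathcal K_0\cup\{\mathbf 1_O\}$. The optimum over $\mathcal K$ is $k$.

Projecting $z$ onto $\mathcal K$ amounts to maximizing the linear function with weights $w=2z-\mathbf 1$. Break ties in favor of a fixed maximizer over $\mathcal K_0$.

Fix $w$, and order the rows by the sums $r_1\ge\dots\ge r_k$ of their positive weights. Let $X_i$ be the positive part of the weight of the element of $O$ in row $i$. The oracle returns $\mathbf 1_O$ only if

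$$
\sum_{i>m}X_i>\sum_{i\le m}(r_i-X_i).
$$

This requires $r_m>0$. We bound the two sides separately.

- In each row, $\Pr[X_i>r_i/2]\le1/k$. So the right side is at least $mr_m/4$, except with probability $2^mk^{-m/2}$.
- The left side is a sum of independent variables in $[0,r_m]$ with total mean at most $r_m$. By a Chernoff bound, it exceeds $mr_m/4$ with probability at most $(4e/m)^{m/4}$.

Both probabilities are $k^{-\omega(1)}$. Apply a union bound to the queries that an algorithm makes on $\mathcal K_0$. With polynomially many projections, it receives the same answers on $\mathcal K$ with probability $1-k^{-\omega(1)}$. Its run on $\mathcal K_0$ guesses $O$ with probability at most $k^{-k}$. Its expected value is therefore at most $m+o(1)$, a loss of $\Omega(k/\log k)$ in dimension $k^2$.

## Appendix B. Poor stationary points without the entropy

Replace $\varphi$ by $\varphi(z)=z$. Then $c_v(u)=\mathbb Ef(Y_u)$, so each rule simply maximizes the value of its continuation.

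Let $H=k(k+1)/2+1$, and take a deterministic main path of length $H$. Its first $H-1$ states after $s_0$ carry distinct items. Divide these states, in time order, into blocks of sizes $k,k-1,\dots,1$. At the last state of the block of size $j$, add an exit to a new state carrying all $j$ items of that block. From there, a path with no items continues to the horizon.

Let $f$ count distinct items. The main path has value $k(k+1)/2$.

Consider the policy that marks every state and takes the first available exit. For a state $u$ in the block of size $j$, or for its exit state, $f(Y_u)=j$. For every other state in $\mathcal U$ this value is zero. From each $v$, the next state chosen by the policy thus maximizes $c_v(u)$ over all reachable later states. The policy is stationary, but its value is only $k$. The loss is $(k+1)/2=\Omega(\sqrt H)$.
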